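# On a Radial Sequential Optimality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce the Radial Approximate-KKT condition (RAKKT) for nonlinear programs with continuously differentiable data. It prescribes the size of the approximate multipliers and holds at every local minimizer. It implies KKT under a constraint qualification that is strictly weaker than cone continuity, than the error bound, and than the regularity conditions attached to AGP, CAKKT and PAKKT. For subanalytic constraints, this qualification is equivalent to an inequality of Łojasiewicz type. It may hold even at a non-KKT limit of local minimizers. A first-order algorithm attains RAKKT at its feasible limit points, provided that the objective is bounded below and the infeasibility satisfies a Łojasiewicz inequality there.

**Key words:** Nonlinear Programming, Sequential Optimality Conditions, Constraint Qualifications, Łojasiewicz inequality.

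**AMS Subject Classification:** 90C30, 90C46, 65K05.

## 1 Introduction

This paper is concerned with how much an approximate-KKT sequence can reveal about its limit.

Andreani, Haeser and Martínez [3, Theorems 2.1 and 2.2] proved that local minimizers satisfy the Approximate-KKT condition (AKKT), and that AKKT implies KKT under the constraint qualification CPLD. Their sequence keeps a set $I$ of inequalities strictly satisfied if $I$ has the Sufficient Interior Property. Later, CPLD was replaced by the cone-continuity property (CCP), which is the weakest possible assumption for AKKT [6].

Stronger sequential conditions permit weaker assumptions. Examples are AGP [15], CAKKT [8] and PAKKT [2], whose companion regularity conditions are given in [2, 7], and the conditions modeled on Augmented Lagrangian sequences [4]. For those sequences the error bound also suffices [5]. The result closest to ours is due to Benko and Mehlitz [9]. In our setting, it says that a non-KKT minimizer is approached along a critical direction by infeasible approximate-KKT points whose multipliers diverge and are parallel to the constraint violation.

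We show that the *rate* of this divergence can be prescribed, and that the rate is useful. Let $\varphi$ be the norm of the constraint violation and let $s(x)=\varphi(x)/\|x-x^*\|$. For $C^1$ data we prove the following.

1. A non-KKT local minimizer $x^*$ has an approximate-KKT sequence whose multipliers have norm $s(x^k)^{-1+o(1)}$. More precisely, for continuous, positive and nonincreasing $\chi$, the lower bound $\chi(s(x^k))$ can always be imposed if and only if $\chi$ is integrable at zero (Theorem 2.1, Counter-example 2.1).

2. The resulting condition, RAKKT, implies KKT under CCP, under the error bound, and under AGP-, CAKKT- or PAKKT-regularity. It also does so if $\|\nabla\varphi\|\ge c\,s^\theta$ at the infeasible points near $x^*$, with $c>0$ and $0\le\theta<1$ (Theorem 2.3). For subanalytic constraints, this inequality is the weakest assumption under which RAKKT implies KKT for all objectives (Theorem 2.4).

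3. The inequality may hold at a non-KKT limit of local minimizers (Counter-example 2.2). RAKKT rejects such a point. No necessary condition of the usual form "a residual, independent of $x^*$, tends to zero along a sequence" can do so.

4. An algorithm that uses only gradient steps and convex subproblems attains RAKKT at its feasible limit points, if the objective is bounded below and $\varphi$ satisfies a Łojasiewicz inequality there (Theorem 3.1).

As a complement, we replace the Sufficient Interior Property by a necessary and sufficient hypothesis (Theorem 2.2).

Section 2 develops the new condition, Section 3 contains the algorithm, and Section 4 has some closing comments.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is the closed ball.
- The columns of $\nabla h$ are the gradients of the components of $h$.
- $v_+$ is the componentwise positive part of $v$.

## 2 Radial Approximate-KKT condition

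Throughout, the problem is

$$\text{Minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ of class $C^1$. Its feasible set is $F$.

For $I\subset\{1,\dots,p\}$, a point $x^*\in F$ satisfies AKKT($I$) if there are $x^k\to x^*$, $\lambda^k\in\mathbb R^m$ and $\mu^k\ge0$ such that

$$\nabla f(x^k)+\nabla h(x^k)\lambda^k+\nabla g(x^k)\mu^k\to0,$$

$\mu_j^k=0$ whenever $g_j(x^*)<0$, and $g_j(x^k)<0$ for $j\in I$. AKKT is the case $I=\emptyset$.

The function $\varphi(x)=\|(h(x),g(x)_+)\|$ is locally Lipschitz, and it is $C^1$ outside $F$. To $x\notin F$ and $\rho>0$ we associate the multipliers

$$(\lambda,\mu)=\rho\,(h(x),g(x)_+)/\varphi(x). \tag{2}$$

Their norm is $\rho$, and $\nabla h(x)\lambda+\nabla g(x)\mu=\rho\nabla\varphi(x)$. The value of the Lagrangian is $f(x)+\rho\varphi(x)$.

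Let $x^*\in F$. Consider infeasible points $x^k\to x^*$ and numbers $\rho_k>0$, and write

$$t_k=\|x^k-x^*\|,\qquad s_k=\varphi(x^k)/t_k.$$

We call $\{(x^k,\rho_k)\}$ a *radial sequence* if

$$\nabla f(x^k)+\rho_k\nabla\varphi(x^k)\to0, \tag{3}$$

$$\limsup_{k\to\infty}\ \frac{f(x^k)+\rho_k\varphi(x^k)-f(x^*)}{t_k}\le0, \tag{4}$$

$$\rho_k s_k^{\theta}\to\infty\quad\text{for all }\theta\in[0,1). \tag{5}$$

We say that $x^*$ satisfies **RAKKT** if it is a KKT point or admits a radial sequence.

By (4), $\rho_ks_k$ is bounded, and by (5), $\rho_k\to\infty$. Thus $s_k\to0$ and $\rho_k=s_k^{-1+o(1)}$. The new requirement is the lower bound (5).

We will use Farkas' lemma in the following form. A feasible $x^*$ is not KKT if and only if there is a unit vector $d$ with

$$\varphi(x^*+\tau d)=o(\tau)\ \ (\tau\downarrow0),\qquad \kappa:=-\nabla f(x^*)^Td>0. \tag{6}$$

Indeed, the first relation says exactly that $d$ belongs to the linearized cone at $x^*$.

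### 2.1 RAKKT is an optimality condition

A *gauge* is a continuous nonincreasing function $\chi:(0,\infty)\to(0,\infty)$ with $\int_0^1\chi<\infty$. Its primitive $\psi(s)=\int_0^s\chi$ satisfies $0\le s\chi(s)\le\psi(s)$. Our main example is

$$\psi_0(s)=\frac1{\Lambda(s)},\qquad \chi_0(s)=\psi_0'(s)=\frac1{s(1+es)\Lambda(s)^2},\qquad \Lambda(s)=\log(e+1/s).$$

The derivative of $1/\chi_0$ is $\Lambda[(1+2es)\Lambda-2]$. It is positive, because $\Lambda>1$ and either $2es\ge1$ or $\Lambda>\log(3e)>2$. So $\chi_0$ is a gauge. Moreover, $\psi_0$ is bounded and

$$\lim_{s\downarrow0}s^\theta\chi_0(s)=\infty\quad\text{for all }\theta\in[0,1). \tag{7}$$

We follow the regularized penalty argument of [3, 15], with one more term. Given a center $z$, a gauge $\chi$ and $\varepsilon,\sigma>0$, define

$$\Psi(x)=f(x)+\varepsilon\|x-z\|+\sigma\varphi(x)+\|x-z\|\,\psi\!\left(\frac{\varphi(x)}{\|x-z\|}\right), \tag{8}$$

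where the last term is zero at $x=z$. The function $\Psi$ is continuous if $z$ is feasible or $\psi$ is bounded.

The function $\psi$ plays the role of a desingularizing function in the sense of [13]. In the homogeneous form (8) it produces large multipliers, but it is negligible to first order along the direction in (6).

**Lemma 2.1.** *Let $x\ne z$ be infeasible. Put $t=\|x-z\|$, $s=\varphi(x)/t$ and $\rho=\sigma+\chi(s)$. Then $\Psi$ is $C^1$ near $x$, and*

$$\|\nabla f(x)+\rho\nabla\varphi(x)\|\le\|\nabla\Psi(x)\|+\varepsilon+\psi(s),\qquad f(x)+\rho\varphi(x)\le\Psi(x)-\varepsilon t.$$

*Proof.* Differentiation gives

$$\nabla\Psi(x)=\nabla f(x)+\rho\nabla\varphi(x)+[\varepsilon+\psi(s)-s\chi(s)]\,\frac{x-z}{t}.$$

Also, $\rho\varphi(x)=\sigma\varphi(x)+ts\chi(s)$. Both estimates follow from $0\le s\chi(s)\le\psi(s)$. $\square$

Recall that $x^*\in F$ is *B-stationary* if $\nabla f(x^*)^Tv\ge0$ for every $v$ in the tangent cone to $F$ at $x^*$. Local minimizers are B-stationary.

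**Theorem 2.1.** *Let $x^*$ be a B-stationary point of (1) that is not KKT, and let $\chi$ be a gauge. Then there are infeasible points $x^k\to x^*$ and numbers $\rho_k\to\infty$ satisfying (3) and*

$$f(x^k)+\rho_k\varphi(x^k)<f(x^*),\qquad \rho_k\ge\chi(s_k). \tag{9}$$

*Consequently, every B-stationary point, and in particular every local minimizer, satisfies RAKKT.*

*Proof.* Take $d$ and $\kappa$ as in (6), and let $M$ bound $\|\nabla f\|$ on $B(x^*,1)$. Fix $0<\varepsilon<\min\{\kappa,1\}$. There is $r\in(0,\varepsilon]$ such that

$$f(x)+\varepsilon\|x-x^*\|>f(x^*)\quad\text{for all }x\in F\cap B(x^*,r),\ x\ne x^*. \tag{10}$$

Otherwise, some unit tangent vector $v$ would satisfy $\nabla f(x^*)^Tv\le-\varepsilon$.

Define $\Psi$ by (8) with $z=x^*$, and let $y_\sigma$ minimize $\Psi$ on $B(x^*,r)$. For each fixed $\sigma$, (6) and $\psi(0)=0$ give

$$\Psi(x^*+\tau d)=f(x^*)-(\kappa-\varepsilon)\tau+o(\tau).$$

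Hence $\Psi(y_\sigma)<f(x^*)$. Writing $t=\|y_\sigma-x^*\|$, we obtain

$$f(y_\sigma)+\varepsilon t+\sigma\varphi(y_\sigma)<f(x^*). \tag{11}$$

Therefore $y_\sigma\ne x^*$, and $y_\sigma$ is infeasible by (10). Moreover, $s:=\varphi(y_\sigma)/t\le M/\sigma$.

As $\sigma\to\infty$, every limit point $y$ of $y_\sigma$ is feasible and satisfies $f(y)+\varepsilon\|y-x^*\|\le f(x^*)$. By (10), $y=x^*$. So we may fix $\sigma\ge1/\varepsilon$ such that $y_\sigma$ is interior to the ball, and then $\nabla\Psi(y_\sigma)=0$. With $\rho=\sigma+\chi(s)$, Lemma 2.1 yields

$$\|\nabla f(y_\sigma)+\rho\nabla\varphi(y_\sigma)\|\le\varepsilon+\psi(M\varepsilon),\qquad f(y_\sigma)+\rho\varphi(y_\sigma)<f(x^*).$$

We also have $\|y_\sigma-x^*\|\le\varepsilon$ and $\rho\ge\max\{1/\varepsilon,\chi(s)\}$. Taking $\varepsilon=\varepsilon_k\downarrow0$ gives the required sequence.

Finally, choose $\chi=\chi_0$. Since $s_k\to0$, (7) and (9) imply (4) and (5). $\square$

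**Counter-example 2.1.** Integrability of $\chi$ is necessary.

Let $\chi$ be continuous, positive and nonincreasing, with $\int_0^1\chi=\infty$. Define $S:(0,1]\to(0,1]$ by

$$\int_{S(t)}^1\chi=-2\log t.$$

Then $tS'(t)=2/\chi(S(t))$. As $t\downarrow0$, we have $S(t)\to0$ and $\chi(S(t))\to\infty$.

Put $h(0)=0$ and $h(x)=xS(|x|)$ for $0<|x|\le1$, and extend $h$ by its tangent lines outside $[-1,1]$. For $0<|x|\le 1$,

$$h'(x)=S(|x|)+2/\chi(S(|x|)).$$

So $h$ is $C^1$ and $h'(0)=0$. The origin solves the problem of minimizing $x$ subject to $h(x)=0$, and it is not KKT.

If $x^k\to0$ satisfies (3), then $\rho_kh'(x^k)\to1$ and $s_k=S(|x^k|)$. Hence $\limsup\rho_k/\chi(s_k)\le1/2$, and (9) fails.

We next settle the interior requirement of [3, Theorem 2.1]. The Sufficient Interior Property asks that every feasible point be a limit of *feasible* points of the set

$$U_I=\{x\mid g_j(x)<0\text{ for all }j\in I\}.$$

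Feasibility of these points is unnecessary if the penalty and barrier parameters are chosen separately.

**Theorem 2.2.** *A local minimizer $x^*$ of (1) satisfies AKKT($I$) if and only if it belongs to the closure of $U_I$.*

*Proof.* Necessity follows from the definition. Conversely, let $z^k\in U_I$ converge to $x^*$, and let $x^*$ minimize $f$ on $F\cap B(x^*,r)$. Put

$$b(x)=-\sum_{j\in I}\frac1{g_j(x)},\qquad \sigma_k=\frac1{\varphi(z^k)+1/k},\qquad \beta_k=\frac1{k(1+b(z^k))}.$$

The barrier $b$ is nonnegative on $U_I$ and tends to infinity at its boundary. So, for large $k$, the $C^1$ function

$$P_k(x)=f(x)+\|x-x^*\|^2+\sigma_k\varphi(x)^2+\beta_kb(x)$$

has a minimizer $x^k$ on $U_I\cap B(x^*,r)$.

We have $P_k(x^k)\le P_k(z^k)\to f(x^*)$ and $\sigma_k\to\infty$. Thus every limit point $y$ of $\{x^k\}$ is feasible and satisfies $f(y)+\|y-x^*\|^2\le f(x^*)$. It follows that $x^k\to x^*$ and, eventually, $\nabla P_k(x^k)=0$.

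Hence the gradient of the Lagrangian tends to zero for the multipliers

$$\lambda^k=2\sigma_kh(x^k),\qquad \mu_j^k=2\sigma_kg_j(x^k)_+\ \ (j\notin I),\qquad \mu_j^k=\beta_k/g_j(x^k)^2\ \ (j\in I).$$

If $g_j(x^*)<0$, then $\mu_j^k\to0$, so this multiplier may be replaced by zero. $\square$

### 2.2 RAKKT is a strong optimality condition

We first recall the conditions to be compared with RAKKT.

- CAKKT adds to AKKT that $\sum_i|\lambda_i^kh_i(x^k)|+\sum_j|\mu_j^kg_j(x^k)|\to0$.
- PAKKT adds to AKKT that $\lambda_i^kh_i(x^k)>0$ and $\mu_j^kg_j(x^k)>0$ for the multipliers that are not asymptotically negligible relative to $\|(1,\lambda^k,\mu^k)\|_\infty$.
- AGP requires $P_{\Omega_k}(x^k-\nabla f(x^k))-x^k\to0$ for some $x^k\to x^*$. Here $P_{\Omega_k}$ is the projection onto the set defined by $\nabla h(x^k)^T(x-x^k)=0$ and $\min\{g(x^k),0\}+\nabla g(x^k)^T(x-x^k)\le0$.

CCP and AGP-, CAKKT- and PAKKT-regularity hold at $x^*$ exactly when AKKT, AGP, CAKKT and PAKKT, respectively, imply KKT there for every objective [2, 6, 7]. In the same way, we call $x^*\in F$ *RAKKT-regular* if RAKKT implies KKT at $x^*$ for every $C^1$ objective. By Theorem 2.1, this is a constraint qualification.

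**Lemma 2.2.** *Suppose that infeasible points $x^k\to x^*\in F$ and numbers $\rho_k\to\infty$ satisfy (3) and (4). Then $x^*$ satisfies AKKT, AGP, CAKKT and PAKKT. Moreover, $\nabla(f+\frac{\pi_k}2\varphi^2)(x^k)\to0$ for some $\pi_k\to\infty$.*

*Proof.* Use the multipliers (2). They eventually vanish for the constraints that are inactive at $x^*$, and each nonzero multiplier has the sign of its constraint. The sum in CAKKT equals $\rho_k\varphi(x^k)$, which tends to zero by (4). This proves AKKT, CAKKT and PAKKT.

The vector $\rho_k\nabla\varphi(x^k)$ is normal to $\Omega_k$ at $x^k$, so $P_{\Omega_k}(x^k+\rho_k\nabla\varphi(x^k))=x^k$. Since projections are nonexpansive, (3) gives AGP. For the last assertion, take $\pi_k=\rho_k/\varphi(x^k)$. $\square$

In particular, a radial sequence is an Augmented Lagrangian sequence with null multiplier estimates, of the kind studied in [4].

We say that $x^*\in F$ satisfies the **Radial Łojasiewicz condition (RL)** if there are $c>0$ and $\theta\in[0,1)$ such that

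$$\|\nabla\varphi(x)\|\ge c\left(\frac{\varphi(x)}{\|x-x^*\|}\right)^{\theta}\quad\text{for all infeasible $x$ near }x^*. \tag{12}$$

The exponent $\theta=1$ must be excluded, since the constraint $x^2=0$ satisfies (12) with that exponent.

The case $\theta=0$ is the Polyak–Łojasiewicz inequality for $\varphi^2$. In [5] it is related to the *error bound*, which states that $\operatorname{dist}(x,F)\le C\varphi(x)$ near $x^*$. We include the estimate that we need.

**Lemma 2.3.** *Let $x^*\in F$ and $\eta>0$. For all infeasible $x$ and feasible $y$ sufficiently close to $x^*$,*

$$\|\nabla\varphi(x)\|\ge\varphi(x)/\|x-y\|-\eta.$$

*Proof.* Let $G=(h,g)$ and $w=(h(x),g(x)_+)/\varphi(x)$. Then

$$\|w\|=1,\qquad w^TG(x)=\varphi(x),\qquad w^TG(y)\le0,\qquad \nabla G(x)w=\nabla\varphi(x).$$

Near $x^*$, the vector $G(y)-G(x)-\nabla G(x)^T(y-x)$ has norm at most $\eta\|x-y\|$. Taking its inner product with $w$, we get $\nabla\varphi(x)^T(x-y)\ge\varphi(x)-\eta\|x-y\|$. $\square$

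**Theorem 2.3.** *Each of the following implies that $x^*\in F$ is RAKKT-regular:*

*(a) RL;*

*(b) the error bound;*

*(c) CCP (in particular, CPLD), AGP-regularity, CAKKT-regularity or PAKKT-regularity.*

*Proof.* (a) Along a radial sequence, $\rho_k\|\nabla\varphi(x^k)\|$ is bounded, by (3). Then (12) bounds $\rho_ks_k^\theta$, which contradicts (5). So no radial sequence exists.

(b) Apply Lemma 2.3 with $\eta=1/(2C)$ and $y$ a feasible point nearest to $x$. This gives (12) with $\theta=0$.

(c) This follows from Lemma 2.2. $\square$

**Counter-example 2.2.** RL may hold at a non-KKT limit of local minimizers.

Take $x^*=0\in\mathbb R^3$ and

$$f(x)=x_2-x_1^2-x_3,\qquad g_1(x)=x_3,\qquad g_2(x)=x_1^2x_3-x_2^2+x_1^4.$$

Since $\nabla f(0)=(0,1,-1)^T$, $\nabla g_1(0)=(0,0,1)^T$ and $\nabla g_2(0)=0$, the origin is not KKT.

*RL holds.* Let $x$ be infeasible with $|x_1|\le1$, and put $s=\varphi(x)/\|x\|$. Then

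$$\frac{\partial\varphi}{\partial x_3}=\frac{(x_3)_++x_1^2(g_2)_+}{\varphi}\ge x_1^2,\qquad \varphi\le2(x_3)_++x_1^4.$$

If $x_3\ge x_1^4$, then $\varphi\le3x_3$, so $s\le3$ and $\partial\varphi/\partial x_3\ge1/3$. Otherwise $\varphi\le3x_1^4$, so $s\le3|x_1|^3$ and $\partial\varphi/\partial x_3\ge(s/3)^{2/3}$. Thus (12) holds with $\theta=2/3$. By Theorem 2.3, the origin does not satisfy RAKKT.

*Local minimizers accumulate at the origin.* Let $\tau\ne0$, and let $x$ be feasible and close to the feasible point $(\tau,\tau^2,0)$. Then $x_2>0$ and $0<x_1^2+x_3\le x_1^2$. Hence

$$x_2^2\ge x_1^2(x_1^2+x_3)\ge(x_1^2+x_3)^2,$$

so $f(x)\ge0=f(\tau,\tau^2,0)$.

Consequently, the origin satisfies every necessary optimality condition whose set of solutions is closed. This covers every necessary condition of the form "there is $x^k\to x^*$ with $E(x^k)\to0$", where the residual $E$ may depend on the problem in any way but does not depend on $x^*$. The L-AGP and C-AGP conditions of [3] are of this form.

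*It is (5) that rejects the origin.* For $\tau\downarrow0$, let

$$x=\big(\tau,\ \tau^2\sqrt{1-\tau^2+\tau^6},\ \tau^8\big),\qquad \rho=\varphi(x)/(2\tau^8).$$

Then $g(x)=(\tau^8,\tau^6)$, and (2) gives $\mu=(1/2,\,1/(2\tau^2))$. The gradient of the Lagrangian is

$$\big(\tau^7,\ 1-\sqrt{1-\tau^2+\tau^6},\ 0\big)^T\to0.$$

Both $f(x)$ and $\rho\varphi(x)$ are $O(\tau^4)$. So (3) and (4) hold, with $\rho\sim\tau^{-2}/2\to\infty$ and $s\sim\tau^5\to0$.

These points approach the origin along the critical direction $(1,0,0)^T$, so they have the properties quoted from [9] in the Introduction. By Lemma 2.2, every condition in Theorem 2.3(c) fails. The error bound fails too, because $\nabla\varphi(x)\to0$. Therefore, RAKKT-regularity is strictly weaker than the disjunction of the conditions in (b) and (c).

### 2.3 Subanalytic constraints

We say that the constraints are *subanalytic at* $x^*$ if the restrictions of $h$ and $g$ to some closed ball centered at $x^*$ have subanalytic graphs. This includes real analytic constraints and $C^1$ semialgebraic constraints.

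We use the following standard facts about globally subanalytic sets and functions [11, 17].

- The class contains the compact subanalytic sets and is closed under first-order definitions, including derivatives and suprema.
- A point in the closure of such a set is the endpoint of a continuous globally subanalytic arc contained in the set.
- Near $0^+$, a function of one variable in this class is either zero or has a Puiseux expansion $at^q+\cdots$, with $a\ne0$ and $q$ rational. The expansion may be differentiated term by term.

We also use the Łojasiewicz gradient inequality [10]. For the $C^1$ subanalytic function $\varphi^2$, it gives $\|\nabla(\varphi^2)\|\ge c'(\varphi^2)^\beta$ near $x^*$, with $c'>0$ and $\beta\in[0,1)$. Dividing by $2\varphi$, we obtain $c_0>0$ and $\gamma\in[0,1)$ such that

$$\|\nabla\varphi(x)\|\ge c_0\,\varphi(x)^\gamma\quad\text{for all infeasible $x$ near }x^*. \tag{13}$$

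**Theorem 2.4.** *Assume that the constraints are subanalytic at $x^*\in F$. Then $x^*$ is RAKKT-regular if and only if it satisfies RL.*

*Proof.* By Theorem 2.3, it suffices to assume RAKKT-regularity and prove RL. For infeasible $x$, write $t=t(x)=\|x-x^*\|$ and $s=s(x)=\varphi(x)/t$. We claim that

$$\|\nabla\varphi(x)\|/s(x)\to\infty\quad\text{as }t(x)+s(x)\to0. \tag{14}$$

If this is false, then for some $C$ the point $(x^*,0)$ is in the closure of

$$\{(x,s(x))\mid x\notin F,\ \|\nabla\varphi(x)\|\le Cs(x)\}.$$

Select an arc in this set that ends at $(x^*,0)$. Near its end, the distance to $x^*$ is strictly monotone, so we can parametrize the arc by $t=\|x(t)-x^*\|$. The Puiseux expansions give a unit vector $d$ and $a>0$ with

$$x(t)=x^*+td+o(t),\qquad x'(t)\to d,\qquad \varphi(x(t))=at^q(1+o(1)).$$

Here $q>1$, because $s(x(t))\to0$. Differentiating the last expansion,

$$\nabla\varphi(x(t))^Tx'(t)=q\,s(x(t))\,(1+o(1)).$$

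Choose $t_k\downarrow0$ such that, with $x^k=x(t_k)$, the bounded sequence $\nabla\varphi(x^k)/s_k$ converges to some $w$. Then $w^Td=q$.

Take $f(x)=-w^Tx$ and $\rho_k=1/s_k$. Conditions (3) and (5) hold, and the quotient in (4) tends to $1-q<0$. So $x^*$ satisfies RAKKT. On the other hand, $d$ satisfies (6), so $x^*$ is not KKT. This contradiction proves (14).

Let $\omega(\tau)$ be the supremum of $s(x)/\|\nabla\varphi(x)\|$ over the infeasible $x$ with $t(x)+s(x)\le\tau$, and let it be zero if there are none. By (14), $\omega$ is finite for small $\tau$ and tends to zero. Its Puiseux expansion gives $\alpha,\tau_0\in(0,1]$ with $\omega(\tau)\le\tau^\alpha$ for $\tau\le\tau_0$. Therefore,

$$\|\nabla\varphi(x)\|\ge s/(t+s)^\alpha\quad\text{whenever }t+s\le\tau_0. \tag{15}$$

Choose $N\ge1$ with $\gamma(1+1/N)<1$. Let $x$ be infeasible and sufficiently close to $x^*$, with $t\le\tau_0/2$. At least one of the following cases applies.

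- If $s\ge\tau_0/2$, Lemma 2.3 with $y=x^*$ gives $\|\nabla\varphi(x)\|\ge\tau_0/4$.
- If $t^N\le s<\tau_0/2$, then $t+s\le2s^{1/N}$, and (15) gives $\|\nabla\varphi(x)\|\ge2^{-\alpha}s^{1-\alpha/N}$.
- If $s<t^N$, then $\varphi(x)=st\ge s^{1+1/N}$, and (13) gives $\|\nabla\varphi(x)\|\ge c_0s^{\gamma(1+1/N)}$.

Since $s$ is bounded near $x^*$, (12) holds with $\theta=\max\{1-\alpha/N,\ \gamma(1+1/N)\}<1$. $\square$

Thus, for subanalytic constraints, all the conditions of Theorem 2.3 imply the single inequality (12).

**Counter-example 2.3.** Abadie's constraint qualification does not imply RAKKT-regularity.

Minimize $-x_1$ subject to $x_2(x_1^2-x_2)\le0$. At the origin, the tangent cone and the linearized cone are both $\mathbb R^2$, and KKT fails. At $x=(\tau,\tau^2/2)$ we have $\varphi=\tau^4/4$ and $\nabla\varphi=(\tau^3,0)^T$. With $\rho=\tau^{-3}$ and $\tau\downarrow0$, these points form a radial sequence.

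## 3 An algorithm that generates RAKKT points

By Counter-example 2.2, the set of RAKKT points need not be closed. So it is not enough to drive a stationarity residual to zero. We will instead restart the minimization of (8) around the current point, at several scales.

The related phenomenon of B-stationary limits of projected gradient descent is studied in [16], where projections onto the feasible set are available. Here we use only $f,h,g$ and their first derivatives. Step T1 below is a penalty trust-region subproblem as in [12], and the return to the initial point in Step 1 is the device of [14].

An *$\varepsilon$-step* for a function $\Theta$ replaces $y$ by $y^+=y-\alpha\nabla\Theta(y)/\|\nabla\Theta(y)\|$. Here $\alpha$ is the largest number in $\{\varepsilon,\varepsilon/2,\varepsilon/4,\dots\}$ such that

$$\Theta(y^+)\le\Theta(y)-\tfrac\alpha2\|\nabla\Theta(y)\|. \tag{16}$$

**Trial $(z,i,j,k)$.** Set $\varepsilon=1/i$, $\sigma=2^i$ and $\delta=2^{-j}$. Define $\Psi$ by (8) with $\psi=\psi_0$.

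**T1.** Let $d$ minimize, subject to $\|d\|\le\delta$, the convex function

$$\ell(d)=\nabla f(z)^Td+\sigma\big\|\big(h(z)+\nabla h(z)^Td,\ (g(z)+\nabla g(z)^Td)_+\big)\big\|.$$

Set $y=z+d$. If $\Psi(y)\ge f(z)$, return $z$.

**T2.** While $\|y-z\|\le\varepsilon$, $\varphi(y)\ge k^{-2}$ and $\|\nabla\Psi(y)\|\ge\varepsilon$, take an $\varepsilon$-step for $\Psi$.

**T3.** While $\|y-z\|\le3\varepsilon$, $\varphi(y)\ge k^{-2}$ and $\|\nabla\varphi(y)\|\ge\varphi(y)$, take an $\varepsilon$-step for $\varphi$. Then return $y$.

**Algorithm 3.1.** Choose $x^0\in\mathbb R^n$. For $k=1,2,\dots$, put $\Phi_k=f+k\varphi$ and do the following.

**Step 1.** Let $z$ be whichever of $x^0$ and $x^{k-1}$ has the smaller value of $\Phi_k$.

**Step 2.** Run the trials $(z,i,j,k)$ for $1\le i,j\le k$. If one of them returns $y$ with $\Phi_k(y)\le\Phi_k(z)-1/k$, replace $z$ by $y$ and repeat Step 2. Otherwise, set $x^k=z$.

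**Lemma 3.1.** *Assume that $f$ is bounded below on $\mathbb R^n$. Then each iteration of Algorithm 3.1 is finite. If $x^0$ is feasible, all limit points of $\{x^k\}$ are feasible.*

*Proof.* Suppose that $\Theta$ is $C^1$ near a compact set on which $\nabla\Theta$ does not vanish. By uniform continuity of $\nabla\Theta$, every $\varepsilon$-step from this set decreases $\Theta$ by at least a fixed amount. So the steps leave the set after finitely many repetitions.

This applies directly to T3. It also applies to T2 if we add the condition $\Psi(y)\le\Psi(z+d)$ to the loop tests. That condition holds throughout T2 and excludes $z$, because $\Psi(z+d)<f(z)\le\Psi(z)$.

Step 2 is repeated finitely often because $\Phi_k$ is bounded below. Finally, if $x^0$ is feasible, then $\Phi_k(x^k)\le f(x^0)$. Hence $\varphi(x^k)\le(f(x^0)-\inf f)/k$. $\square$

A Łojasiewicz-type hypothesis on the infeasibility was used in [8] to obtain CAKKT. We use (13) in a similar role.

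**Theorem 3.1.** *Assume that $f$ is bounded below on $\mathbb R^n$, and let $x^*$ be a feasible limit point of Algorithm 3.1.*

*(a) If (13) holds with some $c_0>0$ and $\gamma\in[0,1)$, in particular if the constraints are subanalytic at $x^*$, then $x^*$ satisfies RAKKT.*

*(b) If RL holds at $x^*$, then $x^*$ is a KKT point.*

*Proof.* RL implies (13) with $\gamma=\theta$. So (b) follows from (a) and Theorem 2.3.

To prove (a), assume that $x^*$ is not KKT. Let $d^*$ and $\kappa$ satisfy (6), and let $M$ bound $\|\nabla f\|$ on $B(x^*,1)$. Below, $k$ runs along a subsequence with $x^k\to x^*$, and $z=x^k$.

Since $\varepsilon=1/i$ and $\sigma=2^i$, every sufficiently large $i$ has the following properties:

- $\varepsilon+\psi_0(M/\sigma)\le\kappa/4$ and $4\varepsilon\le1$.
- At the infeasible points of $B(x^*,4\varepsilon)$, we have $\|\nabla\varphi\|\ge c_0\varphi^\gamma>\varphi$.
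- $D:=\dfrac{2(2M\varepsilon/\sigma)^{1-\gamma}}{c_0(1-\gamma)}\le\min\Big\{\varepsilon,\dfrac{\varepsilon^2}{2M}\Big\}$.

Fix such an $i$. Then fix $j$ so large that $\delta\le\varepsilon$, that $g(x^*)+\delta\nabla g(x^*)^Td^*\le0$, and that

$$|f(z+d)+\sigma\varphi(z+d)-f(z)-\ell(d)|\le\kappa\delta/4 \tag{17}$$

for all $z\in B(x^*,\varepsilon)$ and $\|d\|\le\delta$. The last property follows from uniform continuity of the derivatives. For large $k$, the trial $(x^k,i,j,k)$ was run and its output was rejected. We examine this trial.

*Step T1.* As $k\to\infty$, we have $\ell(\delta d^*)\to-\kappa\delta$. So, for large $k$, the minimizer $d$ satisfies $\ell(d)\le-3\kappa\delta/4$. By (17),

$$f(z+d)+\sigma\varphi(z+d)\le f(z)-\kappa\delta/2.$$

In particular, $d\ne0$ and $\varphi(z+d)/\|d\|\le M/\sigma$. The choice of $i$ now gives $\Psi(z+d)\le f(z)-\kappa\delta/4$. Hence the trial proceeds to T2.

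Let $y$ be the point at the end of T2, and let $t=\|y-z\|$. Then $t\le2\varepsilon$ and

$$f(y)+\varepsilon t+\sigma\varphi(y)\le\Psi(y)\le f(z)-\kappa\delta/4. \tag{18}$$

It follows that

$$t\ge\kappa\delta/(4M),\qquad s:=\varphi(y)/t\le M/\sigma. \tag{19}$$

*For large $k$, T2 does not end with $\varphi(y)<k^{-2}$.* In that case the trial would return $y$, and (18) would give $\Phi_k(y)\le\Phi_k(z)-\kappa\delta/4+1/k$. For large $k$, this output would have been accepted.

*For large $k$, T2 does not end with $t>\varepsilon$.* In that case, $f(y)\le f(z)-\varepsilon^2$ and $\varphi(y)\le2M\varepsilon/\sigma$. We apply the classical Łojasiewicz length estimate [1] to T3. Each step $u\mapsto u^+$ of T3 starts in $B(z,3\varepsilon)\subset B(x^*,4\varepsilon)$. By (13), (16) and the concavity of $v\mapsto v^{1-\gamma}$,

$$\|u^+-u\|\le\frac{2(\varphi(u)-\varphi(u^+))}{c_0\varphi(u)^\gamma}\le\frac{2\big(\varphi(u)^{1-\gamma}-\varphi(u^+)^{1-\gamma}\big)}{c_0(1-\gamma)}.$$

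So the total length of these steps is at most $D\le\varepsilon$, and all the points stay in $B(z,3\varepsilon)$. At the infeasible points of this ball, $\|\nabla\varphi\|>\varphi$. Therefore, T3 ends at a point $\hat y$ with

$$\varphi(\hat y)<k^{-2},\qquad f(\hat y)\le f(y)+MD\le f(z)-\varepsilon^2/2.$$

Again, this output would have been accepted for large $k$.

*Construction of the radial sequence.* We conclude that, for all large $k$, the point $y$ is infeasible, $t\le\varepsilon$ and $\|\nabla\Psi(y)\|<\varepsilon$. The lower bound for $t$ in (19) does not depend on $k$. So we can fix $k$ such that, in addition, $\|z-x^*\|\le\varepsilon t/(M+1)$.

With $\rho=\sigma+\chi_0(s)$, Lemma 2.1, (18) and (19) give

$$\|\nabla f(y)+\rho\nabla\varphi(y)\|\le2\varepsilon+\psi_0(M/\sigma),\qquad f(y)+\rho\varphi(y)<f(z)-\varepsilon t\le f(x^*).$$

Moreover, $\big|\|y-x^*\|-t\big|\le\varepsilon t$.

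We have thus obtained one pair $(y,\rho)$ for each large $i$. As $i\to\infty$, we have $y\to x^*$, and (3) and (4) hold. Also, $s\to0$, and the ratio of $s$ to $\varphi(y)/\|y-x^*\|$ tends to one. Hence (7) gives (5). $\square$

## 4 Final remarks

The implications between optimality conditions obtained above are

$$\text{local minimizer}\ \Rightarrow\ \text{B-stationary}\ \Rightarrow\ \text{RAKKT}\ \Rightarrow\ \text{KKT or not RAKKT-regular}.$$

RAKKT-regularity follows from the error bound, from CCP, from AGP-, CAKKT- or PAKKT-regularity, and from RL. For subanalytic constraints it coincides with RL. It does not follow from Abadie's condition.

RAKKT refers to the limit point through $\|x^k-x^*\|$, so it is not a test on a single iterate. Counter-example 2.2 shows that this is unavoidable: no necessary condition given by such a test implies KKT under RL.

Algorithm 3.1 shows that, under the hypotheses of Theorem 3.1, local first-order computations nevertheless reach RAKKT points. We make no claim about its efficiency. It would be useful to know whether occasional restarts of this kind can give the same guarantee to an Augmented Lagrangian solver at moderate cost.
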